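\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opn}[1]{\lvert#1\rvert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\stationary}{\rho_{\infty}}

\title[$L^2$-convergence of PDMPs by velocity reversal]{Explicit $L^2$-convergence rates for piecewise deterministic Markov processes by velocity reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

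\begin{abstract}
We give a short proof of the theorem of Lu and Wang on the $L^2$-convergence rates of randomized Hamiltonian Monte Carlo, the zigzag process and the bouncy particle sampler. By reversing the velocity, we bound the squared norm of a solution at time $t$ by a linear functional of the solution at time $2t$, plus a multiple of the dissipation. Exponential decay then follows from a time-independent inequality for the generator, which is obtained by testing against $v\cdot\nabla g(x)$. The proof uses no space-time divergence equation, no modified norm and no Gearhart--Pr\"uss theorem.
\end{abstract}
\maketitle

\section{Introduction}

A piecewise deterministic Markov process (PDMP) can sample a density proportional to $e^{-U}$ on $\RR^d$ by moving a particle with position $x$ and velocity $v$. The particle follows a deterministic flow and may bounce at random times. At a rate $\gamma>0$, its velocity is replaced by a new sample of the standard Gaussian measure $\kappa$. Expectations of an observable $f_0(x,v)$ evolve by $\partial_tf=\opL f$, where
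\begin{equation}\label{eqn:opL}
  \opL=v\cdot\nabla_x-F_0(x)\cdot\nabla_v+\sum_{k=1}^K(v\cdot F_k(x))_+(\B_k-\id)+\gamma(\Pi_v-\id).
\end{equation}
The bounce and refreshment operators are
\[
  \B_kf(x,v)=f\bigl(x,v-2(v\cdot n_k)n_k\bigr),\qquad \Pi_vf(x)=\int f(x,v)\ud\kappa(v),
\]
with $n_k=F_k/|F_k|$ where $F_k\neq0$ and $n_k=0$ elsewhere. We consider three samplers:
\begin{itemize}
\item randomized Hamiltonian Monte Carlo (RHMC) \cite{BS}: $K=0$ and $F_0=\nabla U$;
\item the zigzag process (ZZ) \cite{BFR}: $K=d$, $F_0=0$ and $F_k=(\partial_{x_k}U)e_k$;
\item the bouncy particle sampler (BPS) \cite{PW,BVD}: $K=1$, $F_0=0$ and $F_1=\nabla U$.
\end{itemize}
In each case $\sum_{k=0}^KF_k=\nabla U$, and the equilibrium is $\stationary=\mu_U\otimes\kappa$, where $\mu_U$ is the probability measure proportional to $e^{-U}\ud x$.

Lu and Wang \cite[Theorem 1]{LW} proved that these processes converge exponentially in $L^2(\stationary)$, with rates that are explicit in $\gamma$, $d$, the Poincar\'e constant of $\mu_U$ and bounds on $\nabla^2U$. Our purpose is to give a simpler proof of all the cases of their theorem.

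Three methods are available for estimates of this kind. The first, followed in \cite{LW}, rests on space-time Poincar\'e inequalities \cite{AAMN,CLW}. It was later recast in terms of lifts and flow Poincar\'e inequalities \cite{EL1,EGHLM}. The second is the modified $L^2$ method \cite{DMS}, applied to PDMPs in \cite{ADNR}. Fan, Li and Lu \cite{FLL} showed that a suitable corrector makes this method sharp for Langevin dynamics, and Lu and Luo \cite{LL} used that corrector for ZZ and BPS. The third, due to Eberle and L\"orler \cite{EL2}, works with the singular value gap of Chatterjee \cite{Cha}. We compare our argument with these after stating the theorem.

\subsection*{Notations}
Functions are real-valued. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\stationary)$, which contains $L^2(\mu_U)$ as the range of the orthogonal projection $\Pi_v$. Vectors and matrices carry the Euclidean and Hilbert--Schmidt norms, and $\opn{\cdot}$ is the operator norm of a matrix. Derivatives without a subscript $v$ act on $x$. The adjoint of $\partial_i$ in $L^2(\mu_U)$ is $\partial_i^*=-\partial_i+\partial_iU$. We set
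\[
  A:=\sum_{i=1}^d\partial_i^*\partial_i=-\Delta+\nabla U\cdot\nabla,\qquad f^\perp:=f-\Pi_vf,\qquad \Q f(x,v):=f(x,-v).
\]
The velocity reversal $\Q$ is a self-adjoint isometry, and $\Q\Pi_v=\Pi_v\Q=\Pi_v$.

\subsection{Assumptions and Main Results}
We need two of the three assumptions of \cite{LW}.

\begin{assumption}[Poincar\'e inequality]\label{assump:poincare}
There is $m>0$ such that $m\norm{g-\int g\ud\mu_U}^2\le\norm{\nabla g}^2$ for all $g\in H^1(\mu_U)$.
\end{assumption}

\begin{assumption}\label{assump:hessian}
$U\in C^2(\RR^d)$, and there is $M\ge1$ such that $\opn{\nabla^2U}\le M(1+|\nabla U|)$ on $\RR^d$.
\end{assumption}

The third, compactness of the embedding of $H^1(\mu_U)$ in $L^2(\mu_U)$, will not be used. Solutions are understood under the same standing convention as in \cite[Section 1.1]{LW} (see also \cite{DGM}): $\opL$ is the generator of a strongly continuous contraction semigroup $(P_t)_{t\ge0}$ on $L^2(\stationary)$, with domain $D(\opL)$ and core $C_b^2(\RR^d\times\RR^d)$. We write $f_t=P_tf_0$.

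The rates involve the following parameters, for which any applicable line may be used:
\[
  R:=\begin{cases}0&\text{if $U$ is convex},\\ \sqrt L&\text{if }\nabla^2U\ge-L\id,\\ M\sqrt d&\text{in general},\end{cases}
  \qquad
  R_{ZZ}:=\begin{cases}\sqrt L&\text{if }\opn{\nabla^2U}\le L,\\ M\sqrt d&\text{in general}.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{assump:poincare} and~\ref{assump:hessian} hold, and put
\[
  \sigma:=\begin{cases}\sqrt m+R&\text{for RHMC},\\ \sqrt m+R_{ZZ}&\text{for ZZ},\\ \sqrt{dm}+R\sqrt d&\text{for BPS}.\end{cases}
\]
Then for every $\gamma>0$, every $f_0\in L^2(\stationary)$ with $\int f_0\ud\stationary=0$ and every $t\ge0$,
\begin{equation}\label{eqn:decay}
  \norm{f_t}\le2e^{-\nu t}\norm{f_0},\qquad \nu=\frac1{4000}\,\frac{m\gamma}{(\sigma+\gamma)^2}.
\end{equation}
\end{theorem}

This is \cite[Theorem 1]{LW} with numerical values, not optimized, for the universal constants. The best choice of $\gamma$ in \eqref{eqn:decay} is $\sigma$. When $m\id\le\nabla^2U\le L\id$, it gives rates of order $\sqrt m$ for RHMC, $m/\sqrt L$ for ZZ and $\sqrt{m/d}$ for BPS.

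Like the earlier proofs, ours needs a bound on the action of $\opL$ on functions linear in $v$. This is Lemma~\ref{lem:test}, which we prove in full but do not claim as new; its closest counterpart is \cite[Lemma 3.3]{LL}. The simplification is in the passage from that bound to exponential decay.
\begin{itemize}
\item In \cite{LW,EGHLM} one has to solve a divergence equation in space-time, with boundary conditions in time and quantitative $H^1$ estimates.
\item In \cite{FLL,LL} one builds a corrector from the resolvent of $A$ and bounds it together with its products with the transport. One then tunes its weight so that the modified energy is both dissipated and equivalent to the squared norm.
\item Time-independent inequalities $\norm f\le\tau\norm{\opL f}$ are easier to prove; see \cite{BFLS} and \cite[Section 2.3]{EL2}. In general they control only time averages of $P_t$. To reach $P_t$ itself, \cite{EL2} requires such an inequality for two independent copies of the process, and applies Wei's quantitative Gearhart--Pr\"uss theorem \cite{Wei}.
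\end{itemize}

Our observation is that here the time-independent inequality for a single copy is enough. Since velocity reversal conjugates $\opL$ to its adjoint, we have $\ip{\Q f_t}{f_t}=\ip{\Q f_0}{f_{2t}}$. Since it fixes functions of $x$, this gives
\begin{equation}\label{eqn:key}
  \norm{f_t}^2\le\ip{\Q f_0}{f_{2t}}+2\norm{f_t^\perp}^2.
\end{equation}
The time integral of the last term is bounded by the energy estimate. The other term is \emph{linear} in $f_{2t}$, so its integral involves only a time average of the solution.

The reversal symmetry of PDMPs is well known \cite{AL}, and the doubling of time is analogous to the Lagrange identity method for equipartition of energy in wave equations \cite{Lev}. To our knowledge, the use of \eqref{eqn:key} to obtain hypocoercive decay is new.

\section{Proofs}\label{sec:proofs}

Put $\Lambda:=(\sigma+\gamma)/\sqrt m$, so that $\nu=\gamma/(4000\Lambda^2)$. Because $\sigma\ge\sqrt m$, we have
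\begin{equation}\label{eqn:Lambda}
  \Lambda\ge1,\qquad \Lambda^2\ge4\gamma/\sqrt m.
\end{equation}
The following inequality takes the place of the space-time Poincar\'e inequality.

\begin{theorem}\label{thm:static}
Under Assumptions~\ref{assump:poincare} and~\ref{assump:hessian}, every $f\in D(\opL)$ with mean zero satisfies
\[
  \norm f\le\tau\norm{\opL f},\qquad\tau:=577\Lambda^2/\gamma.
\]
\end{theorem}

We begin with two standard facts.

\begin{lemma}\label{lem:sym}
For all $f,h\in D(\opL)$,
\begin{align}
  \ip{\Q\opL f}{h}&=\ip{\Q f}{\opL h},\label{eqn:sym}\\
  \ip{f}{\opL f}&\le-\gamma\norm{f^\perp}^2.\label{eqn:diss}
\end{align}
\end{lemma}

\begin{proof}
Both statements pass to limits in the graph norm, so we may work on $C_b^2$. Let $\T=v\cdot\nabla_x-F_0\cdot\nabla_v$. Integration by parts\footnote{This is legitimate because $|\nabla U|\in L^2(\mu_U)$. Indeed, for cutoffs $0\le\phi\le1$, summing \eqref{eqn:weight} below over $i$ and using Assumption~\ref{assump:hessian} gives $\norm{\phi\nabla U}^2\le4\norm{\nabla\phi}^2+2dM(1+\norm{\phi\nabla U})$, so $\norm{\phi\nabla U}$ stays bounded as $\phi\to1$ with bounded gradient.} gives $\T^*=-\T+\sum_{k=1}^Kv\cdot F_k$. The $k$-th reflection preserves $\kappa$ and changes the sign of $v\cdot F_k$, so the adjoint of $(v\cdot F_k)_+\B_k$ is $(-v\cdot F_k)_+\B_k$. Since $s-s_+=-(-s)_+$, we find
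\[
  \opL^*=-\T+\sum_{k=1}^K(-v\cdot F_k)_+(\B_k-\id)+\gamma(\Pi_v-\id)=\Q\opL\Q
\]
on $C_b^2$, which is \eqref{eqn:sym}. Adding this formula to \eqref{eqn:opL} yields
\[
  2\ip f{\opL f}=\sum_{k=1}^K\int f\,(\B_kf-f)\,|v\cdot F_k|\ud\stationary-2\gamma\norm{f^\perp}^2.
\]
Each integral is nonpositive by Cauchy--Schwarz, because the $k$-th reflection preserves the measure $|v\cdot F_k|\ud\stationary$.
\end{proof}

\begin{lemma}\label{lem:dense}
The functions $Ag$, $g\in C_c^\infty(\RR^d)$, are dense in the mean-zero subspace of $L^2(\mu_U)$.
\end{lemma}

\begin{proof}
These functions have mean zero. Let $u\in L^2(\mu_U)$ be orthogonal to all of them. Then $\Delta(ue^{-U})=-\nabla\cdot(ue^{-U}\nabla U)\in H^{-1}_{\mathrm{loc}}$, so $u\in H^1_{\mathrm{loc}}$ by interior regularity for the Laplacian. Hence $\int\nabla u\cdot\nabla g\ud\mu_U=0$ for all compactly supported $g\in H^1$. Taking $g=\chi^2u$ with $\chi\in C_c^\infty$ gives $\norm{\chi\nabla u}\le2\norm{u\nabla\chi}$. Letting $\chi\to1$ with $\sup|\nabla\chi|\to0$ shows that $u$ is constant.
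\end{proof}

The next lemma is the only place where the three samplers are distinguished. We prove it after the two theorems.

\begin{lemma}\label{lem:test}
For $g\in C_c^\infty(\RR^d)$, the function $\psi=v\cdot\nabla g$ belongs to $D(\opL)$, and
\[
  \Pi_v\opL\psi=-Ag,\qquad\norm\psi\le\frac{\norm{Ag}}{\sqrt m},\qquad\norm{(\opL\psi)^\perp}\le23\Lambda\norm{Ag}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Take $h=\psi$ in \eqref{eqn:sym} and write $\opL\psi=-Ag+(\opL\psi)^\perp$. By Lemma~\ref{lem:test},
\[
  \ip{\Pi_vf}{Ag}=\ip{\Q f^\perp}{(\opL\psi)^\perp}-\ip{\Q\opL f}{\psi}
  \le\Bigl(23\Lambda\norm{f^\perp}+\frac{\norm{\opL f}}{\sqrt m}\Bigr)\norm{Ag}.
\]
By Lemma~\ref{lem:dense}, the expression in parentheses bounds $\norm{\Pi_vf}$. Also $\norm{f^\perp}^2\le\norm f\norm{\opL f}/\gamma$ by \eqref{eqn:diss}. Therefore
\[
  \norm f\le24\Lambda\norm{f^\perp}+\frac{\norm{\opL f}}{\sqrt m}
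  \le\frac12\norm f+\Bigl(\frac{288\Lambda^2}\gamma+\frac1{\sqrt m}\Bigr)\norm{\opL f},
\]
and \eqref{eqn:Lambda} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By density we may assume $f_0\in D(\opL)$. Taking $h=1$ in \eqref{eqn:sym} shows that $f_t$ has mean zero for all $t$. Again by \eqref{eqn:sym},
\[
  \frac{\mathrm d}{\mathrm ds}\ip{\Q f_{t-s}}{f_{t+s}}=-\ip{\Q\opL f_{t-s}}{f_{t+s}}+\ip{\Q f_{t-s}}{\opL f_{t+s}}=0,\qquad0<s<t.
\]
Thus $\ip{\Q f_0}{f_{2t}}=\ip{\Q f_t}{f_t}\ge\norm{\Pi_vf_t}^2-\norm{f_t^\perp}^2$, which is \eqref{eqn:key}.

Fix $T>0$ and let $w=\int_0^Tf_{2t}\ud t$. Then $w\in D(\opL)$ has mean zero and $\opL w=\frac12(f_{2T}-f_0)$, so $\norm w\le\tau\norm{f_0}$ by Theorem~\ref{thm:static}. Integrating \eqref{eqn:diss} along the solution gives $2\gamma\int_0^T\norm{f_t^\perp}^2\ud t\le\norm{f_0}^2$. Since $\norm{f_t}$ is nonincreasing, integrating \eqref{eqn:key} over $(0,T)$ yields
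\begin{equation}\label{eqn:T}
  T\norm{f_T}^2\le\ip{\Q f_0}{w}+2\int_0^T\norm{f_t^\perp}^2\ud t\le\Bigl(\tau+\frac1\gamma\Bigr)\norm{f_0}^2.
\end{equation}
For $T=4(\tau+1/\gamma)\le2312\Lambda^2/\gamma$, the operator $P_T$ therefore has norm at most $1/2$ on mean-zero functions. It follows that $\norm{f_t}\le2^{-\lfloor t/T\rfloor}\norm{f_0}\le2e^{-t(\log2)/T}\norm{f_0}$, and $(\log2)/T\ge\nu$.
\end{proof}

\begin{remark}
Estimate \eqref{eqn:T} uses only Lemma~\ref{lem:sym}, and holds with $\tau$ replaced by the best constant $\tau_*$ in Theorem~\ref{thm:static}, the inverse singular value gap. So the first time $t_{\mathrm{rel}}$ at which $P_t$ has norm at most $1/e$ on mean-zero functions satisfies $t_{\mathrm{rel}}\le e^2(\tau_*+1/\gamma)$. This complements the general lower bound $t_{\mathrm{rel}}\ge(1-e^{-1})\tau_*$ of \cite[Theorem 7]{EL2}.
\end{remark}

It remains to prove Lemma~\ref{lem:test}. Fix $g\in C_c^\infty(\RR^d)$ and set
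\[
  a:=\norm{Ag},\qquad b:=\norm{\nabla g},\qquad W:=\int\opn{\nabla^2U}\,|\nabla g|^2\ud\mu_U<\infty.
\]
By Assumption~\ref{assump:poincare}, $b^2=\ip{Ag}{g-\int g\ud\mu_U}\le ab/\sqrt m$, that is,
\begin{equation}\label{eqn:ab}
  b\le a/\sqrt m.
\end{equation}
For the second derivatives we use Bochner's identity and a weighted inequality in the spirit of \cite[Lemma A.24]{Vil} and \cite[Lemma 2.2]{CLW}.

\begin{lemma}\label{lem:hess}
For $\phi\in C_c^\infty(\RR^d)$ and $1\le i\le d$,
\begin{equation}\label{eqn:weight}
  \norm{\phi\,\partial_iU}^2\le4\norm{\partial_i\phi}^2+2\int\opn{\nabla^2U}\,\phi^2\ud\mu_U.
\end{equation}
Moreover,
\begin{equation}\label{eqn:hess}
  \norm{\nabla^2g}\le3(a+Rb),\qquad\norm{\nabla^2g}^2\le a^2+W\le9(a+R_{ZZ}b)^2.
\end{equation}
\end{lemma}

\begin{proof}
The relation $\partial_j\partial_i^*=\partial_i^*\partial_j+\partial_{ij}U$ gives the two identities
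\[
  \norm{\partial_i^*\phi}^2=\norm{\partial_i\phi}^2+\int\phi^2\,\partial_{ii}U\ud\mu_U,\qquad
  a^2=\norm{\nabla^2g}^2+\int\nabla g\cdot\nabla^2U\,\nabla g\ud\mu_U.
\]
The first implies \eqref{eqn:weight}, because $\phi\,\partial_iU=\partial_i\phi+\partial_i^*\phi$. The second implies $\norm{\nabla^2g}^2\le a^2+W$, and also $\norm{\nabla^2g}^2\le a^2+R^2b^2$ in the first two cases of the definition of $R$. If $\opn{\nabla^2U}\le L$, then $W\le Lb^2$.

Only the cases $R=M\sqrt d$ and $R_{ZZ}=M\sqrt d$ are left. Summing \eqref{eqn:weight} with $\phi=\partial_jg$ over $i$ and $j$, we get
\[
  \int|\nabla U|^2|\nabla g|^2\ud\mu_U\le4\norm{\nabla^2g}^2+2dW\le4a^2+6dW.
\]
Assumption~\ref{assump:hessian} and Young's inequality give $\opn{\nabla^2U}\le4dM^2+|\nabla U|^2/(12d)$. Hence $W\le4dM^2b^2+a^2/3+W/2$, and so $a^2+W\le2a^2+8dM^2b^2\le9(a+M\sqrt d\,b)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}: common part and RHMC]
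Since $(\B_k-\id)\psi=-2(v\cdot n_k)(n_k\cdot\nabla g)$, formula \eqref{eqn:opL} gives
\begin{equation}\label{eqn:Lpsi}
  \opL\psi=v\cdot\nabla^2g\,v-F_0\cdot\nabla g-\sum_{k=1}^K2(v\cdot n_k)_+^2\,F_k\cdot\nabla g-\gamma\psi.
\end{equation}
To see that $\psi\in D(\opL)$, let $\psi_n=\chi(v/n)\psi$, where $\chi\in C_c^\infty$ equals $1$ near $0$. Then $\psi_n$ and $\opL\psi_n$ converge pointwise to $\psi$ and \eqref{eqn:Lpsi}, and are bounded by a fixed multiple of $1+|v|^2$. They thus converge in $L^2(\stationary)$, and $\opL$ is closed. Also $\norm\psi=b\le a/\sqrt m$.

Now fix $x$ and let $v$ have law $\kappa$. The variable $v\cdot\nabla^2g\,v$ has mean $\Delta g$ and variance $2|\nabla^2g|^2$, as one sees by diagonalizing $\nabla^2g$. The nonzero vectors among $n_1,\dots,n_K$ are orthonormal. The corresponding variables $2(v\cdot n_k)_+^2$ are therefore independent, with mean $1$ and variance $5$. Taking the mean of \eqref{eqn:Lpsi} gives
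\[
  \Pi_v\opL\psi=\Delta g-\sum_{k=0}^KF_k\cdot\nabla g=-Ag,
\]
and the triangle inequality for the centered terms gives
\[
  \norm{(\opL\psi)^\perp}\le\sqrt2\,\norm{\nabla^2g}+\sqrt5\,Y+\gamma b,\qquad Y^2:=\sum_{k=1}^K\norm{F_k\cdot\nabla g}^2.
\]
By \eqref{eqn:ab} and \eqref{eqn:hess}, we have $\gamma b\le\gamma a/\sqrt m$ and $\norm{\nabla^2g}\le3\sigma a/\sqrt m$ for all three samplers. As $3\sqrt2+8\sqrt5<23$, the lemma follows once we know that
\begin{equation}\label{eqn:Y}
  Y\le8\sigma a/\sqrt m.
\end{equation}
For RHMC this holds because $Y=0$.
\end{proof}

For the other two samplers we check \eqref{eqn:Y} by the same devices as in \cite[Sections 2.1 and 2.2]{LW}.

\subsection{The zigzag process}
Here $F_k\cdot\nabla g=\partial_kU\,\partial_kg$. Apply \eqref{eqn:weight} with $i=k$ and $\phi=\partial_kg$, sum over $k$, and use \eqref{eqn:hess} and \eqref{eqn:ab}:
\[
  Y^2\le4\norm{\nabla^2g}^2+2W\le6(a^2+W)\le54(a+R_{ZZ}b)^2\le54\,\sigma^2a^2/m.
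\]
This proves \eqref{eqn:Y}, and hence Lemma~\ref{lem:test}, for ZZ. \qed

\subsection{Bouncy particle sampler}
Here $F_1\cdot\nabla g=\nabla U\cdot\nabla g=Ag+\Delta g$, and $|\Delta g|\le\sqrt d\,|\nabla^2g|$. By \eqref{eqn:hess} and \eqref{eqn:ab},
\[
  Y\le a+\sqrt d\,\norm{\nabla^2g}\le4\sqrt d\,(a+Rb)\le4\sigma a/\sqrt m.
\]
This proves \eqref{eqn:Y}, and hence Lemma~\ref{lem:test}, for BPS. \qed

\end{document}
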